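# A MULTIPLIER RULE IN ABSTRACT SPACES IN TERMS OF SECOND DIFFERENCES

Claude

*Autonomous unpublished manuscript*

Goldstine¹ proved a multiplier rule for the minimum of a functional $f$ subject to a regular operator equation $\phi=0$ of class $C'$ and to finitely many numerical equations $\psi=0$, where $f$ and $\psi$ have differentials at the minimizing point. (Continuity of $\psi$ must be added to his hypotheses; see §4.) By the theorems of Lyusternik and Graves,² regularity need only mean that the differential of $\phi$ is onto. Halkin treated numerical equations which are continuous near the minimizing point and differentiable at it, and Blot and Yilmaz lightened his hypotheses.³ For a Lipschitzian $f$ and an operator equation with an error bound, Jourani and Silva⁴ need only Gâteaux differentials. All these rules require derivatives at the minimizing point. The rules of nonsmooth analysis⁵ do not, but they give relations among generalized gradients rather than estimates of the Lagrangian function.

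The rule proved here assumes neither differentiability nor a Lipschitz condition. The side conditions are continuous. The operator $\phi$ is solvable at a linear rate, and its second differences in the unknown are at most a small multiple of the step. Let $\omega(t)$ be the supremum of the second differences of the data within distance $t$ of the minimizing point. When $\omega$ is small compared with the scale $t$, some normalized Lagrangian function is bounded by a multiple of $\omega$, on the set where the variation and the value of $\phi$ are both of order $t$ at most. For $q$ numerical side conditions the factor is of order $\log(q+2)$, whatever the spaces, and this order is exact.

In particular the Lagrangian is $o(t)$ if $\omega(t)=o(t)$. This condition is weaker than Fréchet differentiability, and does not even imply that $\phi$ is close to a linear operator at any scale. The multipliers must then be allowed to depend on $t$; for differentiable data they can be fixed, and Goldstine's theorem results. The multiplier of $\phi$ is in general only approximately linear. It can be taken linear in all such problems if and only if the range space of $\phi$ is a K-space in the sense of §1. When the domain is a K-space, $\psi$ may also have infinitely many components, provided that it is a compact perturbation of a linear map as in assumption A. The rule is not claimed to contain those for generalized gradients.

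The prototype of these results is the remark that a function which is smooth in Zygmund's sense has derivative zero at an extremum.⁶ Lemmas 2.1 and 2.2 and Corollary 2.3 are standard facts about approximately affine maps.⁷ The iteration in Theorem 1 is adapted from Michael,⁸ and the use of a fixed point theorem follows Halkin. In finite dimensions the $o(t)$ statement could be obtained from affine approximation and Brouwer's theorem. The task here is to do without such an approximation.

**1. Definitions and assumptions.** All spaces are real, and any of them may reduce to zero. The normed space $\mathfrak X$ need not be complete; $\mathfrak M,\mathfrak U,\mathfrak V$ are Banach spaces. The space $\mathfrak Z=\mathfrak X\times\mathfrak M$ of points $z=(x,\mu)$ has the maximum norm. Its open ball of radius $\rho$ about the origin is $\mathfrak Z_0$, and its closed ball of radius $t$ is $B_t$. For any map $G$ we put

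$$\Delta G(z,z')=G(z)+G(z')-2G\big(\tfrac12(z+z')\big).$$

The minimizing point is placed at the origin, and the following assumptions are made.

A. The maps $f,\psi,\phi$ of $\mathfrak Z_0$ into $\mathbb R,\mathfrak V,\mathfrak U$ are bounded and vanish at the origin, and $\psi,\phi$ are continuous. Moreover $\psi(x,\mu)=\Lambda x+\psi_0(x,\mu)$, where $\Lambda$ is linear and continuous and $\psi_0$ has relatively compact range. (This decomposition is automatic if $\mathfrak V$ has finite dimension.)

B. There is a constant $\beta$ such that $\|\Delta\phi(z,z')\|\le\beta\|z-z'\|$ whenever $z,z'\in\mathfrak Z_0$ have the same component $x$.

C. There is a constant $\kappa>0$ with two properties. If $z=(x,\mu)$ and $\|z\|+\kappa\|\phi(z)\|<\rho$, then $\phi(x,\mu')=0$ for some $\mu'$ with $\|\mu'-\mu\|\le\kappa\|\phi(z)\|$. If $\kappa\|u\|<\rho$, then $\phi(z)=u$ for some $z$ with $\|z\|\le\kappa\|u\|$.

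D. We have $f(z)\ge0$ at each point of $\mathfrak Z_0$ where $\phi(z)=0$ and $\psi(z)=0$.

We write $\Psi=(f,\psi)$ and $F=(f,\psi,\phi)$, with the sum norm on the values, and set

$$\omega(t)=\sup_{z,z'\in B_t}\|\Delta F(z,z')\|,\qquad S=\{z:\phi(z)=0\},$$

$$D_t=\{z:\|z\|\le\kappa t,\ \|\phi(z)\|\le t\}.$$

If $\kappa t<\rho$, then by C the operator $\phi$ maps $D_t$ onto the closed ball of radius $t$. If $\phi(z)=O(\|z\|)$, then $D_t$ contains a ball of radius proportional to $t$.

A functional $J$ on a normed space is called *$\delta$-linear* if $J(su)=sJ(u)$ for all real $s$, if $\|J\|=\sup_{\|u\|\le1}|J(u)|$ is finite, and if

$$|J(u+u')-J(u)-J(u')|\le\delta(\|u\|+\|u'\|).$$

A Banach space is a *K-space*, with constant $k$, if for every $\delta$-linear $J$ there is a continuous linear $L$ with $\|J-L\|\le k\delta$. The usual definition also admits unbounded $J$ and $L$, and so implies the property used here. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are K-spaces by a theorem of Kalton. Spaces of continuous functions on compact sets are K-spaces by a theorem of Kalton and Roberts.⁹ The space $\ell_1$ is not.

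**2. The imbedding theorem.** We have to deform a continuous family of approximate solutions of $\phi=0$ into a continuous family of exact ones. Two lemmas are needed first.

LEMMA 2.1. *Let $G$ be bounded on a convex set, and let $\|\Delta G\|\le\epsilon$ there. For a convex combination of at most $2^n$ points,*

$$\Big\|G\Big(\sum\alpha_iz_i\Big)-\sum\alpha_iG(z_i)\Big\|\le n\epsilon .$$

For two points let $M$ be the supremum of the left member along their segment. Each point of the segment is the midpoint of an end point and another point of it. Hence $M\le(M+\epsilon)/2$, and $M\le\epsilon$. The general case follows by induction, on dividing the points into two groups.

LEMMA 2.2. *Let $j$ be a bounded real function on the closed unit ball of a normed space, with $j(0)=0$ and*

$$|j(su+(1-s)u')-sj(u)-(1-s)j(u')|\le d,\qquad 0\le s\le1 .$$

*Then there is a $10d$-linear $J$ with $|J-j|\le2d$ on the ball.*

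For unit vectors $e$ define $J(se)=s[j(e)-j(-e)]/2$. If $|s|\le1$, the point $se$ is a convex combination of $e$ and $-e$, so $j(se)$ differs by at most $d$ from $J(se)+[j(e)+j(-e)]/2$. The last term is at most $d$ in absolute value, whence $|J-j|\le2d$. If $\|u\|+\|u'\|=1$, then

$$|J(u)+J(u')-J(u+u')|=|\Delta J(u,u')|\le|\Delta j(u,u')|+8d\le10d,$$

and homogeneity completes the proof.

Our last assumption relates the constants in B and C.

E. Either (i) $\mathfrak V$ has finite dimension $q$, and we put $m=2\lceil\log_2(q+2)\rceil$; or (ii) $\mathfrak Z$ is a K-space with constant $k$, and we put $m=20k+4$. In either case $16m\kappa\beta\le1$.

A *mean* will be a convex combination of at most $(q+2)^2$ points in case (i), and any finite or countable convex combination in case (ii).

COROLLARY 2.3. *Let $G$ be a bounded map of a closed ball of $\mathfrak Z$ into a Banach space, with $\|\Delta G\|\le\epsilon$. For every mean of points of the ball,*

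$$\Big\|G\Big(\sum\alpha_iz_i\Big)-\sum\alpha_iG(z_i)\Big\|\le m\epsilon .$$

In case (i) this is Lemma 2.1. In case (ii) we may suppose that the ball is $B_1$ and that $G(0)=0$. Let $\ell$ be a linear functional of norm one on the range space. By the two lemmas, $\ell G$ differs by at most $(10k+2)\epsilon$ on $B_1$ from a continuous linear functional. The latter preserves means, and the result follows on taking the supremum over $\ell$.

Every open covering of a subset of $\mathbb R\times\mathfrak V$ has a subordinate locally finite partition of unity. In case (i) the subset has dimension at most $q+1$, and we always choose the partition so that at most $q+2$ of its members differ from zero at any point.

THEOREM 1. *Assume A, B, C, and E. Let $Y\subset\mathbb R\times\mathfrak V$ and $\delta>0$. Let $\sigma(y)=(x(y),\mu(y))$ be continuous on $Y$, with*

$$\|\phi(\sigma(y))\|\le\delta,\qquad \|\sigma(y)\|+4\kappa\delta<\rho .$$

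*Then there is a continuous $\tilde\sigma:Y\to S$ with the same first component $x(y)$ and with $\|\tilde\sigma(y)-\sigma(y)\|\le4\kappa\delta$.*

For each $p\in Y$ choose by C a point $\mu_p$ with $\phi(x(p),\mu_p)=0$ and $\|\mu_p-\mu(p)\|\le\kappa\delta$. The inequalities

$$\|\mu_p-\mu(y)\|<2\kappa\delta,\qquad \|\phi(x(y),\mu_p)\|<\delta/4$$

define an open neighborhood of $p$ in $Y$. Take a partition of unity $(\alpha_i)$ subordinate to these neighborhoods, with corresponding points $p_i$, and put $\mu^1(y)=\sum\alpha_i(y)\mu_{p_i}$. This function is continuous, and $\|\mu^1(y)-\mu(y)\|\le2\kappa\delta$.

Fix $y$. By B, the map $(x,\mu)\mapsto\phi(x(y),\mu)$ has second differences at most $4\kappa\beta\delta$ on the closed ball of radius $2\kappa\delta$ about $\sigma(y)$. Corollary 2.3 gives

$$\|\phi(x(y),\mu^1(y))\|\le\delta/4+4m\kappa\beta\delta\le\delta/2 .$$

Thus $(x,\mu^1)$ satisfies the hypotheses with $\delta/2$ in place of $\delta$. Repetition gives continuous functions $\mu^n$ with $\|\mu^{n+1}-\mu^n\|\le2^{1-n}\kappa\delta$. They converge uniformly because $\mathfrak M$ is complete. Since $\phi$ is continuous, the limit furnishes $\tilde\sigma$.

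**3. The multiplier rule.** Assume A through E, and let $t>0$ and $\eta$ satisfy

$$3\kappa t<\rho,\qquad 0<\eta\le1,\qquad 5000\,m\,\omega(3\kappa t)\le\eta t .\tag{3.1}$$

Replacing $F(z)$ by $F(\kappa tz)/t$ preserves the assumptions, with $\kappa\beta$ in place of $\beta$, and reduces both $\kappa$ and $t$ to $1$. We make this reduction in the next three lemmas. Put

$$\gamma=\eta/5000,\qquad \epsilon=\gamma/m\le\gamma,\qquad D=D_1 .$$

Then $\rho>3$ and $\omega(3)\le\epsilon$. For $z,z'\in B_3$ and $0\le s\le1$ we have

$$\|F(sz)-sF(z)\|\le\epsilon,\qquad \big\|F(z)-F(z')-2F\big(\tfrac12(z-z')\big)\big\|\le2\epsilon .\tag{3.2}$$

The first inequality comes from Lemma 2.1. The expression in the second is $\Delta F(z,-z')-\Delta F(z',-z')$.

No bound for $\Psi$ on $D$ is available which is independent of the original $t$. We therefore give $\mathbb R\times\mathfrak V$ an equivalent norm $|\cdot|_*$, whose unit ball is the closed absolutely convex hull of $\Psi(D)$ and the old unit ball. Thus $|y|_*\le\|y\|$, and the dual norm is

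$$|\lambda|^*=\max\Big(\|\lambda\|,\ \sup_D|\lambda\Psi|\Big).\tag{3.3}$$

LEMMA 3.1. *Let $z,z'\in B_3$ and $\delta\le1$. If $\|z-z'\|\le\delta$ and $\|\phi(z)-\phi(z')\|\le\delta$, then $|\Psi(z)-\Psi(z')|_*\le\delta+8\epsilon$.*

Put $h=(z-z')/2$ and $s=\delta/2+2\epsilon\le1$. Then $\|h/s\|\le1$, and by (3.2)

$$s\|\phi(h/s)\|\le\|\phi(h)\|+\epsilon\le s .$$

Hence $h/s\in D$, and $|\Psi(h)|_*\le s+\epsilon$. A further use of (3.2) gives $|\Psi(z)-\Psi(z')|_*\le2s+4\epsilon=\delta+8\epsilon$.

LEMMA 3.2. *There is a continuous linear functional $\lambda$ on $\mathbb R\times\mathfrak V$ with $|\lambda|^*=1$ such that $g=\lambda\Psi$ is at most $112\gamma$ on $S\cap B_2$.*

Throughout this proof $\mathbb R\times\mathfrak V$ carries the new norm. Let $\theta=14\gamma$, let $Y$ be the closed ball of radius $4\theta$ about zero, and let $W$ be the convex hull of $\Psi(S\cap B_2)$. If some point of $2Y$ lies outside the closure of $W$, the separation theorem gives the lemma. We suppose that $2Y\subset\overline W$ and contradict D.

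For a summable family $\alpha=(\alpha_z)$ indexed by $S\cap B_2$, write $T\alpha=\sum\alpha_z\Psi(z)$. Cover $2Y$ by open balls of radius $\gamma$ with centers in $W$. Each center is a finite convex combination of values of $\Psi$, and in case (i) $q+2$ values suffice, by Carathéodory's theorem. A partition of unity therefore gives a continuous map $\alpha^0:2Y\to\ell_1(S\cap B_2)$, whose values are the weights of means, such that $|T\alpha^0(y)-y|_*\le\gamma$.

In case (i) let $\alpha=\alpha^0$ on $Y$. In case (ii) define, for $y\in Y$,

$$y_0=2y,\qquad y_{i+1}=2\big(y_i-T\alpha^0(y_i)\big),\qquad \alpha(y)=\sum_{i\ge0}2^{-i-1}\alpha^0(y_i).$$

All the $y_i$ lie in $2Y$, the map $\alpha$ is continuous, and by telescoping $T\alpha(y)=y$ exactly.

In both cases $\sigma(y)=\sum\alpha_z(y)z$ is a continuous map of $Y$ into $B_2$. By Corollary 2.3,

$$\|\phi(\sigma(y))\|\le\gamma,\qquad |\Psi(\sigma(y))-y|_*\le2\gamma .$$

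Theorem 1 yields $\tilde\sigma:Y\to S$ within $4\gamma$ of $\sigma$. Lemma 3.1, with $\delta=4\gamma$, then shows that

$$|\Psi(\tilde\sigma(y))-y|_*\le\theta .\tag{3.4}$$

The $\mathfrak V$-component of $y-\Psi(\tilde\sigma(y))$ is continuous and has relatively compact range. In case (i) this is clear. In case (ii) the terms in $\Lambda$ cancel, because $T\alpha(y)=y$ and $\sigma,\tilde\sigma$ have the same first component. What remains is $\sum\alpha_z(y)\psi_0(z)-\psi_0(\tilde\sigma(y))$, a difference of two points of the closed convex hull of the range of $\psi_0$, and this hull is compact.

Let $e$ be the positive multiple of $(1,0)$ with $|e|_*=1$. By the Hahn–Banach theorem there is a projection $P$ of norm one onto the line through $e$. Put $Q=I-P$. On the ball $|b|_*\le2\theta$ of the kernel of $P$ define

$$\Gamma(b)=Q\big[y-\Psi(\tilde\sigma(y))\big],\qquad y=b-2\theta e .$$

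By (3.4), $\Gamma$ maps this ball into itself. Since $Qe=0$, only the $\mathfrak V$-component of the bracket matters, so $\Gamma$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point $b$. As $Qy=b$, we obtain $Q\Psi(\tilde\sigma(y))=0$, that is, $\Psi(\tilde\sigma(y))=se$ for some real $s$. Applying $P$ in (3.4) gives $|s+2\theta|\le\theta$, so $s<0$. At $\tilde\sigma(y)$ we thus have $\phi=0$, $\psi=0$, and $f<0$, contrary to D.

LEMMA 3.3. *If $z,z'\in B_1$ and $\|\phi(z)-\phi(z')\|\le\epsilon$, then $|g(z)-g(z')|\le246\gamma$.*

For $h=(z-z')/2$ we have $\|\phi(h)\|\le2\epsilon$ by (3.2). By C there is a point of $S\cap B_2$ within $2\epsilon$ of $h$. The two preceding lemmas give $g(h)\le112\gamma+10\epsilon$, and hence

$$g(z)-g(z')\le2g(h)+2\epsilon\le246\gamma .$$

The same holds with $z$ and $z'$ interchanged.

The rule can now be stated for the original data.

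THEOREM 2. *Assume A through E, and let $t,\eta$ satisfy (3.1). Then there exist $l_0\ge0$ and $c\in\mathfrak V^*$, not both zero, and an $\eta$-linear functional $J$ on $\mathfrak U$, such that $\max(l_0,\|c\|,\|J\|)=1$ and*

$$\big|\,l_0f(z)+c(\psi(z))-J(\phi(z))\,\big|\le\eta t\qquad\text{for all }z\in D_t .\tag{3.5}$$

*If $\mathfrak U$ is a K-space with constant $k'$ and $k'\eta\le\frac12$, the same holds with $J$ linear and continuous and with $2(1+k')\eta t$ in the right member.*

We again reduce to $\kappa=t=1$, and put $d=250\gamma=\eta/20$. For $\|u\|\le1$ choose $z_u\in D$ with $\phi(z_u)=u$, taking $z_0=0$, and define $j(u)=g(z_u)$. This function is bounded, and by Lemma 3.3 we have $|g(z)-j(\phi(z))|\le d$ on $D$.

Let $u''=su+(1-s)u'$ and $z=sz_u+(1-s)z_{u'}$, where $0\le s\le 1$. Lemma 2.1 gives

$$\|\phi(z)-u''\|\le\epsilon,\qquad |g(z)-sj(u)-(1-s)j(u')|\le\epsilon ,$$

and Lemma 3.3 gives $|g(z)-j(u'')|\le246\gamma$. Thus $j$ satisfies the hypothesis of Lemma 2.2. We obtain a $10d$-linear $J$ with $|g(z)-J(\phi(z))|\le3d$ on $D$.

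By (3.3), $1\le\max(\|\lambda\|,\|J\|+3d)$, so $\max(\|\lambda\|,\|J\|)\ge\frac12$. Divide $\lambda=(l_0,c)$ and $J$ by this maximum, and change both signs if $l_0<0$. Since $\lambda\ne0$ and $20d=\eta$, the first assertion follows. For the second, replace $J$ by a continuous linear $L$ with $\|J-L\|\le k'\eta$. This adds at most $k'\eta$ to the error and leaves the maximum of the norms at least $\frac12$, so it remains only to normalize again.

COROLLARY 3.4. *Assume A through E, and let $\omega(t)=o(t)$.*

(a) *For all small $t$ there are multipliers as in Theorem 2, with $\eta=\eta(t)\to0$. If $\mathfrak U$ is a K-space, $J$ may be taken linear.*

(b) *If also $\|\Psi(z)\|\le M\|z\|$, then $\max(l_0,\|c\|)$ stays away from zero as $t\to0$.*

(c) *If in addition $\mathfrak V$ has finite dimension and $F$ has a Gâteaux differential at the origin, then, for any $\mathfrak U$, there are fixed $(l_0,c)\ne0$ and $J\in\mathfrak U^*$ with*

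$$l_0f'(0)+c\,\psi'(0)-J\phi'(0)=0 .$$

For (a) take $\eta(t)=t+5000m\,\omega(3\kappa t)/t$, multiplied afterwards by $2(1+k')$ in the linear case. Since $\phi$ maps $D_t$ onto the ball of radius $t$, (3.5) gives $\|J\|\le M\kappa\max(l_0,\|c\|)+\eta$, which proves (b).

For (c) choose $t_n\to0$, and take limits of the multipliers along a free ultrafilter, pointwise in the case of the $J_n$. The limit $J$ is linear and bounded, and $(l_0,c)\ne0$ by (b). If $\|z\|\le\kappa$ and $u=\phi'(0)z$ has norm less than one, then $t_nz\in D_{t_n}$ for large $n$. Moreover $u_n=\phi(t_nz)/t_n$ tends to $u$, and

$$|J_n(u_n)-J_n(u)|\le\|u_n-u\|+\eta(t_n)(\|u_n-u\|+\|u\|)\to0 .$$

Dividing (3.5) by $t_n$ and passing to the limit gives the identity at $z$, and hence everywhere.

Both uses of the K-space property are necessary.

THEOREM 3. *Let $\mathfrak E$ be a Banach space which is not a K-space. There is a functional $f$ on $\mathfrak E$, with $|f(u)|\le2\|u\|$ and with second differences $o(t)$ on the ball of radius $t$, and there are $t_n\to0$, such that*

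$$\sup_{\|u\|\le t_n}|l_0f(u)-Lu|\ge\Big(\frac13-\frac1n\Big)t_n$$

*whenever $L\in\mathfrak E^*$ and $\max(|l_0|,\|L\|)=1$. Consequently Corollary 3.4(a) holds with linear $J$ for all problems having a given range space $\mathfrak U$ if and only if $\mathfrak U$ is a K-space. Likewise the K-space hypothesis cannot be omitted from E(ii).*

For each $n$ there is a $\delta$-linear functional, with some $\delta>0$, whose distance from $\mathfrak E^*$ exceeds $n\delta$. Subtracting a linear functional and rescaling, we obtain a $(1/n)$-linear $J_n$ with $\|J_n\|\le2$, at distance one from $\mathfrak E^*$. Put $t_n=e^{-n^2}$ and

$$\tau_n(s)=\max\big(0,\ 1-|n^2+\log s|/n\big),\qquad f(u)=\sum_n\tau_n(\|u\|)J_n(u),\qquad f(0)=0 .$$

The sets where the $\tau_n$ are positive are disjoint. If $0<s=\|u\|\le t\le e^{N-N^2}$, only indices $n\ge N$ occur, and $\sum_n|\tau_n(s)-\tau_n(t)|\le N^{-1}\log(t/s)$. Therefore

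$$\Big|f(u)-\sum_n\tau_n(t)J_n(u)\Big|\le\frac{2s}{N}\log\frac ts\le\frac tN .$$

It follows that the second differences of $f$ on this ball are at most $6t/N$, and that $|f-J_n|\le t_n/n$ on the ball of radius $t_n$. The asserted inequality now follows from

$$\|l_0J_n-L\|\ge\max(|l_0|,\ \|L\|-2|l_0|)\ge\tfrac13 .$$

For the last two statements, minimize $f$ subject to $u=0$. This condition may be regarded as $\phi=0$, with $\mathfrak M=\mathfrak U=\mathfrak E$, or as $\psi=0$, with $\mathfrak X=\mathfrak V=\mathfrak E$, the other spaces being zero.

**4. Instances of the theory.** We first recover Goldstine's theorem. After a translation, let $\phi(x,\mu)$ be his $\phi_1[x,\mu,n(x,\mu)]$, and let $\psi=(\psi_1,\dots,\psi_q)$ be continuous. Then $\phi$ is of class $C'$, and $A=d_\mu\phi(0)$ is onto by his Corollary 2.3. Choose $\kappa$ so that each $u$ has a preimage under $A$ of norm at most $\kappa\|u\|/2$. For small $\rho$ the maps $\phi(x,\cdot)-A$ have Lipschitz constant at most $\beta=1/(16m\kappa)$, which gives B and E. Graves's iteration, which corrects each residual by such a preimage and so at least halves it, gives C. Fréchet differentiability at the origin gives $\omega(t)=o(t)$ and $F(z)=O(\|z\|)$. The two components of the identity in Corollary 3.4(c) are equations (1) and (2) of his Theorem 2.

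The continuity of $\psi$ cannot be dropped.¹⁰ In the plane take $f=x_1$, $\psi=x_2$ for $x_2\ne0$, and $\psi(x_1,0)=x_1^2$. The origin is the only admissible point, and the two differentials there are independent.

The next examples, modeled on those of Ribe and of Kalton and Peck,¹¹ use one elementary estimate. Let $\chi$ be odd and continuous on an interval about zero, of class $C''$ away from zero, and such that $|s\chi''(s)|\le b$. Then

$$|\Delta\chi(s,s')|\le C_0b\,|s-s'|\tag{4.1}$$

with an absolute constant $C_0$. Indeed $\Delta\chi(p-h,p+h)=\int_0^h[\chi'(p+r)-\chi'(p-r)]\,dr$. Since $\chi'$ is even, the integrand is at most $b\log\big[(|p|+r)/\big||p|-r\big|\big]$ in absolute value, and the averages of this logarithm over $0<r<h$ are bounded independently of $p$ and $h$.

Suppose that there are $q$ numerical side conditions and no operator equation. Then B and C are vacuous. Multiplying $\Psi$ by a small constant removes the restriction $\eta\le1$, so Theorem 2 gives

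$$\min_{\max(|l_0|,\|c\|)=1}\ \sup_{B_t}\,|l_0f+c\psi|\ \le\ 10^4\lceil\log_2(q+2)\rceil\,\omega(3t),\qquad 3t<\rho .\tag{4.2}$$

This holds at a constrained minimum in any normed space, for any bounded $f$ and bounded continuous $\psi$, and for any norm on $\mathfrak V$.

The order of the factor is exact. Take $\mathfrak X=\mathfrak V=\ell_1^q$ with $q\ge2$, and let $\rho=4$, $t=1$,

$$f(x)=\sum x_i\log|x_i|,\qquad \psi(x)=x\log q .$$

By (4.1), $\omega(3)\le6C_0$. The Lagrangian equals $c_i\log q$ at the $i$th unit vector, and $(q^{-1}\sum c_i-l_0)\log q$ at the barycenter of these vectors. So the left member of (4.2) is at least $\frac12\log q$.

We next exhibit an operator equation which is covered by the rule and has no linearization. For $|s|<e^{-2}$ put

$$a(s)=2+\sin\log\log(1/|s|),\qquad \chi(s)=s\,a(s),\qquad \chi(0)=0 .$$

Away from zero, $\frac12\le\chi'\le\frac72$ and $|s\chi''(s)|\le2/\log(1/|s|)$. Let $\mathfrak M=\mathfrak U=\ell_2$ and $\phi(x,\mu)=(\chi(\mu_i))_i-Rx$, with $R$ linear and continuous. Then C holds with $\kappa=2$. By (4.1), $\beta\to0$ as $\rho\to0$, and the second differences of $\phi$ on $B_t$ are $o(t)$. Hence Corollary 3.4(a) supplies linear multipliers for any $f$ and finitely many $\psi_k$ which satisfy A and D and have second differences $o(t)$.

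Now suppose that $\|\phi(0,\mu)-L\mu\|\le\delta t$ for $\|\mu\|\le t$, where $L$ is linear with diagonal entries $L_{ii}$. The multiples $te_i$ of the unit vectors give $|a(t)-L_{ii}|\le\delta$. Taking $\mu=tN^{-1/2}\sum_{i\le N}\pm e_i$, forming the inner product with $\mu$, and averaging over the signs gives

$$\Big|a(tN^{-1/2})-N^{-1}\sum_{i\le N}L_{ii}\Big|\le\delta .$$

The numbers $a(tN^{-1/2})$ are dense in $[1,3]$. Thus $\delta\ge\frac12$ for every $t$.

The same function shows why the multipliers must depend on $t$. For $f=\chi(\mu)$ and $\phi=\mu$ on the line, $J/l_0=a(t)+o(1)$ has no limit. It also makes Theorem 3 explicit in $\ell_1$, with the Lipschitzian functional $f(\mu)=\sum\chi(\mu_i)$. If $|l_0f-L|\le\delta t$ on the ball of radius $t$, the points $te_i$ and their averages show that $|l_0|\le2\delta$ and $\|L\|\le7\delta$.

Consider finally the problem of Bolza on $[0,1]$, with the differential equations solved for the dependent derivatives and the integral absorbed in an extra coordinate. We minimize $g_0(y(0),y(1))$, for $y$ of class $C'$ and $v$ continuous, subject to

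$$y'=h(s,y,v),\qquad g_k(y(0),y(1))=0,\quad k=1,\dots,q .$$

Let $(\bar y,\bar v)$ be a local minimum in the uniform norm, and let $h$ and $g=(g_0,\dots,g_q)$ be continuous. Denote their increments from this arc by $H(s,\cdot)$ and $G$. Assume that, for arguments of norm at most $t$, these increments are $O(t)$ and have second differences $o(t)$, uniformly in $s$.

Let $A_t(s),B_t(s),G^0_t,G^1_t$ be the matrices of difference quotients, with step $t$, of $h$ in $y$ and $v$ and of $g$ in $y(0)$ and $y(1)$. They are bounded. Give the coordinate spaces the $\ell_1$ norm, so that the ball of radius $t$ is the convex hull of the points $\pm te_i$. By Lemma 2.1, on that ball $H$ and $G$ differ by $o(t)$ from the linear maps given by these matrices.

Take for $\mathfrak X$ the continuous variations $x=(\xi,w)$, which form a K-space, and let $\mathfrak M=\mathfrak U=0$. Put $f=G_0$ and

$$\psi(x)=\Big(\xi-\xi(0)-\int_0^{\,\cdot}H(s,x(s))\,ds,\ G_1,\dots,G_q\Big),$$

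where the first component lies in the space of continuous functions vanishing at $0$. Assumption A follows from the Arzelà–Ascoli theorem, and E(ii) holds. Corollary 3.4(a) gives a vector $l=(l_0,\dots,l_q)$ and a functional $\pi$, depending on $t$ and jointly of norm one, with

$$l\big(G_t^0\xi(0)+G_t^1\xi(1)\big)+\pi\Big(\xi-\xi(0)-\int_0^{\,\cdot}(A_t\xi+B_tw)\,ds\Big)=o(1)\|x\|\tag{4.3}$$

uniformly in $x$.

The argument of $\pi$ may be prescribed arbitrarily, with $w=0$ and $\xi(0)=0$, by solving a Volterra equation. Gronwall's inequality then gives $\|\pi\|\le O(1)|l|+o(1)$, so we may renormalize to $|l|=1$. Define $p$ by

$$p'=-pA_t,\qquad p(1)=-lG_t^1 .$$

On solutions of $\xi'=A_t\xi+B_tw$ the left member of (4.3) equals $(lG_t^0-p(0))\xi(0)-\int_0^1pB_tw\,ds$. Since $\xi(0)$ and $w$ are arbitrary,

$$p(0)-lG_t^0\to0,\qquad \int_0^1|pB_t|\,ds\to0\qquad(t\to0).$$

These are the Euler–Lagrange equations and the transversality conditions, with difference quotients in place of derivatives which need not exist.

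---

¹ H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938).

² L. A. Lyusternik, Mat. Sbornik 41 (1934); L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950).

³ H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974); J. Blot, *On the multiplier rules*, Optimization 65 (2016); H. Yilmaz, *A generalization of multiplier rules for infinite-dimensional optimization problems*, arXiv:2001.07480.

⁴ A. Jourani and F. J. Silva, *Metric regularity under Gâteaux differentiability with applications to optimization and stochastic optimal control problems*, arXiv:1810.11617, Theorem 3.1.

⁵ F. H. Clarke, Math. Oper. Res. 1 (1976); A. D. Ioffe, Math. Programming 58 (1993); J. J. Ye, SIAM J. Control Optim. 39 (2001); B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II*, Springer, 2006, Chapter 5.

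⁶ A. Zygmund, *Smooth functions*, Duke Math. J. 12 (1945).

⁷ Compare D. H. Hyers and S. M. Ulam, *Approximately convex functions*, Proc. Amer. Math. Soc. 3 (1952), and Yu. A. Brudnyi and N. J. Kalton, *Polynomial approximation on convex subsets of $\mathbb R^n$*, Constr. Approx. 16 (2000). The latter treats the logarithmic constant in affine approximation and its connection with K-spaces.

⁸ E. Michael, *Paraconvex sets*, Math. Scand. 7 (1959).

⁹ N. J. Kalton, *The three space problem for locally bounded F-spaces*, Compositio Math. 37 (1978); N. J. Kalton and J. W. Roberts, *Uniformly exhaustive submeasures and nearly additive set functions*, Trans. Amer. Math. Soc. 278 (1983).

¹⁰ This is known; see L. A. Fernández, *On the limits of the Lagrange multiplier rule*, SIAM Review 39 (1997).

¹¹ M. Ribe, *Examples for the nonlocally convex three space problem*, Proc. Amer. Math. Soc. 73 (1979); N. J. Kalton and N. T. Peck, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc. 255 (1979).
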